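# A Short Proof of the Conditions for Unbiased Estimating Equation on Inverse Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kobayashi and Watanabe determined when the estimating equation built from the inverse divergence and an increasing function $f$ is unbiased under the inverse Gaussian type distribution and its multivariate extension. This paper gives a shorter proof of both theorems with no added assumption. When the signed square root of the divergence is used as the coordinate, the bias is the integral of an odd function, so it vanishes exactly when it exists. The proof requires neither the two inverse branches of the divergence nor the Dirichlet–Liouville integral formula. We also deduce the result for the generalized inverse Gaussian type mixture from the one-dimensional theorem, and reduce the multivariate condition to a single integral.

## I. Introduction

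A common way to protect an estimator from outliers is to give small weights to observations that the model fits poorly. Such weights generally bias the estimating equation, and the integral that corrects the bias seldom has a closed form. The classical exception is location estimation under a symmetric distribution, where the estimating function is odd and no correction is needed [1].

Kobayashi and Watanabe [2] studied this problem for losses that combine the $f$-separable distortion measure [3] with a Bregman divergence. In [4], they found that the correction also disappears for the inverse divergence under the inverse Gaussian type distribution, although this distribution is skewed. They obtained necessary and sufficient conditions on $f$ in one and several dimensions. Their proof takes the divergence as the variable of integration. Since this map is two-to-one, they solve for its two inverse branches and verify that the two contributions cancel.

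This paper proves the same theorems by reducing them to the classical symmetric case. We use a well-known one-to-one substitution, which never has to be inverted. After this substitution the density carries a skewing factor, and multiplication by the residual $x-\theta$ turns that factor into an odd function. This observation gives necessity and sufficiency together, in every dimension.

## II. $f$-Separable Bregman Distortion Measures

### A. Problem setting

Write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. Let $d_\phi$ be the Bregman divergence of a strictly convex function $\phi$. Let $f:\mathbb R_+\to\mathbb R$ be differentiable and monotonically increasing, so that $f'$ is measurable and nonnegative. Given data $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, the loss $\frac1n\sum_i f(d_\phi(\boldsymbol x_i,\boldsymbol\theta))$ leads to the estimating equation

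$$\frac1n\sum_{i=1}^n f'(d_\phi(\boldsymbol x_i,\boldsymbol\theta))(\boldsymbol x_i-\boldsymbol\theta)=\boldsymbol 0 .$$

### B. Condition for unbiasedness

This equation is unbiased without a correction term if

$$\mathbb E_{p(\boldsymbol x|\boldsymbol\theta)}\big[f'(d_\phi(\boldsymbol X,\boldsymbol\theta))(\boldsymbol X-\boldsymbol\theta)\big]=\boldsymbol 0. \tag{1}$$

As in [4], condition (1) includes the absolute convergence of the expectation. Every statement below holds for each fixed value of the parameters. Each model has a measurable generating function $g:\mathbb R_+\to\mathbb R_+$, and we write $\bar g=gf'\ge0$.

### C. Existing results

Theorems 1 and 2 and Corollaries 1 and 2 below are results of [4], with the same numbering. We know of no earlier proof of the two theorems other than the one given there.

The tools we use are classical. The variables $z$ and $y$ in (2) appear in Shuster's formula for the inverse Gaussian distribution function [5]. The substitution $z$ and the skewing factor in (3) go back to Chhikara and Folks [6]. Joe, Seshadri, and Arnold [7] used this link with skew-normal variables to construct multivariate inverse Gaussian densities. The reflection $z\mapsto-z$ is the pairing $x\leftrightarrow\theta^2/x$, which underlies the sampling method of [8] and relates the inverse Gaussian distribution to its length-biased version [9]. Removing a skewing factor by averaging over signs is standard for skew-symmetric distributions [10].

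Our contribution is to apply these tools to (1). All the identities we need are derived below.

## III. Models and Conditions under Inverse Divergence

Fix $\theta,\lambda>0$. The choice $\phi(x)=\lambda/x$ gives the inverse divergence

$$d^\lambda_{\rm Inv}(x,\theta)=\frac{\lambda(x-\theta)^2}{\theta^2x},\qquad x>0.$$

Put $a=4\lambda/\theta$ and

$$z=\frac{\sqrt{\lambda x}}{\theta}-\sqrt{\frac\lambda x},\qquad y=\frac{\sqrt{\lambda x}}{\theta}+\sqrt{\frac\lambda x}. \tag{2}$$

The map $x\mapsto z$ has a positive derivative and takes $\mathbb R_{++}$ onto $\mathbb R$. Squaring gives $z^2=d^\lambda_{\rm Inv}(x,\theta)$ and $y^2=z^2+a$. Hence $\mathrm dy=r(z)\,\mathrm dz$, where

$$r(z)=\frac{z}{\sqrt{z^2+a}}$$

is odd and satisfies $|r|<1$. Differentiating $z-y$ and $y$ in (2), we obtain

$$\sqrt{\frac{\lambda}{x^3}}\,\mathrm dx=\mathrm dz-\mathrm dy=(1-r(z))\,\mathrm dz, \tag{3}$$

$$(x-\theta)\sqrt{\frac{\lambda}{x^3}}\,\mathrm dx=2\theta\,\mathrm dy=2\theta\,r(z)\,\mathrm dz. \tag{4}$$

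### A. Inverse Gaussian type (IGT) distribution

**Definition 1** (IGT distribution [11]). The IGT distribution with generating function $g$ has the density

$$p(x|\theta,\lambda)=\frac1{C_{\rm IGT}}\sqrt{\frac\lambda{x^3}}\;g\big(d^\lambda_{\rm Inv}(x,\theta)\big),\qquad C_{\rm IGT}=\int_0^\infty\frac{g(t)}{\sqrt t}\,\mathrm dt, \tag{5}$$

on $\mathbb R_{++}$.

The value of the constant follows from (3), since averaging over $\pm z$ gives $\int_{\mathbb R}g(z^2)(1-r(z))\,\mathrm dz=\int_{\mathbb R}g(z^2)\,\mathrm dz=C_{\rm IGT}$.

**Assumption 1.** The density (5) exists, that is, $0<C_{\rm IGT}<\infty$.

**Theorem 1.** *Under Assumption 1, condition (1) holds for the inverse divergence and the model (5) if and only if*

$$\int_0^\infty\frac{g(t)f'(t)}{\sqrt{t+1}}\,\mathrm dt<\infty. \tag{6}$$

*Proof.* By (4),

$$\mathbb E\big[f'(d^\lambda_{\rm Inv}(X,\theta))(X-\theta)\big]=\frac{2\theta}{C_{\rm IGT}}\int_{\mathbb R}\bar g(z^2)\,r(z)\,\mathrm dz,$$

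and one side converges absolutely if and only if the other does. The integrand is odd, so (1) holds exactly when

$$\int_{\mathbb R}\bar g(z^2)\,|r(z)|\,\mathrm dz=\int_0^\infty\frac{\bar g(t)}{\sqrt{t+a}}\,\mathrm dt \tag{7}$$

is finite. This is equivalent to (6), because $(t+a)/(t+1)$ lies between the positive constants $1$ and $a$. $\square$

For $f(t)=t$, the integral in (6) is at most $C_{\rm IGT}$. This gives the following.

**Corollary 1.** *Every IGT distribution has the finite mean $\mathbb E[X]=\theta$.*

### B. Generalized IGT (GIGT) mixture distribution

**Definition 2** (GIGT mixture distribution [4]). Let $C_\nu=\int_0^\infty x^{\nu-1}g(d^\lambda_{\rm Inv}(x,\theta))\,\mathrm dx$. The GIGT density of index $\nu$ is $x^{\nu-1}g(d^\lambda_{\rm Inv}(x,\theta))/C_\nu$. Mixing the indices $0$ and $-1$ in the ratio $C_0:\theta C_{-1}$ gives

$$p(x|\theta,\lambda)=\frac{1}{C_0+\theta C_{-1}}\,\frac{x+\theta}{x^2}\,g\big(d^\lambda_{\rm Inv}(x,\theta)\big). \tag{8}$$

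**Assumption 2.** The constants $C_0$ and $C_{-1}$ are positive and finite.

In [4], the next result is obtained from a separate theorem of [2] on continuous Bregman distributions. It is in fact a case of Theorem 1.

**Corollary 2.** *Under Assumption 2, condition (1) holds for the inverse divergence and the model (8) if and only if $\int_0^\infty g(t)f'(t)\,\mathrm dt<\infty$.*

*Proof.* By (2), $(x+\theta)/x^2=(\theta/\lambda)\,y\sqrt{\lambda/x^3}$, where $y=\sqrt{z^2+a}$. Thus, at the fixed parameter value, (8) is the IGT density with generating function $g(t)\sqrt{t+a}$. Apply Theorem 1, and again bound $(t+a)/(t+1)$ between $1$ and $a$. $\square$

### C. Discussion

The proof of Theorem 1 in [4, Section III-A and Appendix A] splits the integral at $\theta$ and solves a quadratic equation for $x$ on each part. It then inserts the two radical expressions into $\sqrt x/(x+\theta)$ and finds that the values agree. The single differentiation (4) replaces all these steps.

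To pass from (7) to (6), the argument in [4] appeals to monotonicity and continuity in $a$. These properties of an integrand do not by themselves carry finiteness to smaller $a$, as $\int_0^\infty(t+2)^{-a}\,\mathrm dt$ shows. The bound on $(t+a)/(t+1)$ justifies this step in one line.

## IV. Extension to the Multi-Dimensional Case

For $\boldsymbol x,\boldsymbol\theta,\boldsymbol\lambda\in\mathbb R_{++}^d$, let

$$d^{\boldsymbol\lambda}_{\rm MInv}(\boldsymbol x,\boldsymbol\theta)=\sum_{j=1}^d d^{\lambda_j}_{\rm Inv}(x_j,\theta_j).$$

Define $a_j$, $z_j$, and $r_j$ in each coordinate as in Section III. Then $\boldsymbol x\mapsto\boldsymbol z$ is a diffeomorphism from $\mathbb R_{++}^d$ onto $\mathbb R^d$, and the divergence equals $\|\boldsymbol z\|^2$.

**Definition 3** (Multivariate IGT (MIGT) distribution [4]). The MIGT distribution with generating function $g$ has the density

$$p(\boldsymbol x|\boldsymbol\theta,\boldsymbol\lambda)=\frac1{C_{\rm MIGT}}\Bigg[\prod_{j=1}^d\sqrt{\frac{\lambda_j}{x_j^3}}\Bigg]g\big(d^{\boldsymbol\lambda}_{\rm MInv}(\boldsymbol x,\boldsymbol\theta)\big) \tag{9}$$

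on $\mathbb R_{++}^d$, where

$$C_{\rm MIGT}=\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty g(t)\,t^{\frac{d-2}2}\,\mathrm dt.$$

**Assumption 3.** The density (9) exists, that is, $0<C_{\rm MIGT}<\infty$.

**Theorem 2.** *Let $d\ge2$. Under Assumption 3, condition (1) holds for $d^{\boldsymbol\lambda}_{\rm MInv}$ and the model (9) if and only if*

$$\int_0^\infty\!\!\int_0^\infty g(t+s)f'(t+s)\,\frac{t^{\frac{d-3}2}}{\sqrt{s+1}}\,\mathrm dt\,\mathrm ds<\infty. \tag{10}$$

*Proof.* Fix $k$. Use (4) in the $k$-th coordinate and (3) in the others. The $k$-th component of the expectation in (1) becomes

$$\frac{2\theta_k}{C_{\rm MIGT}}\int_{\mathbb R^d}\bar g(\|\boldsymbol z\|^2)\,r_k(z_k)\prod_{j\ne k}\big(1-r_j(z_j)\big)\,\mathrm d\boldsymbol z .$$

The integrand is odd in $z_k$, so this component vanishes exactly when the integral converges absolutely.

Taking the absolute value of the integrand only replaces $r_k$ by $|r_k|$. For each $j\ne k$, averaging this nonnegative function over $\pm z_j$ preserves its integral, finite or not, and replaces $1-r_j(z_j)$ by $1$. By Tonelli's theorem, the integral of the absolute value is therefore

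$$\int_{\mathbb R^d}\bar g(\|\boldsymbol z\|^2)\,|r_k(z_k)|\,\mathrm d\boldsymbol z=c_d\int_0^\infty\!\!\int_0^\infty\bar g(t+s)\,\frac{t^{\frac{d-3}2}}{\sqrt{s+a_k}}\,\mathrm dt\,\mathrm ds, \tag{11}$$

with $0<c_d<\infty$. Here we put $s=z_k^2$, as in (7), and $t=\sum_{j\ne k}z_j^2$. The factor $c_d\,t^{(d-3)/2}$ is the derivative of the volume of a ball of radius $\sqrt t$ in $\mathbb R^{d-1}$, that volume being a constant multiple of $t^{(d-1)/2}$.

Since $(s+a_k)/(s+1)$ lies between $1$ and $a_k$, the finiteness of (11) is equivalent to (10) for every $k$. $\square$

The proof in [4, Appendices B and C] repeats the two-branch computation, integrates the other coordinates in turn, and applies the Dirichlet–Liouville formula. Above, only sign changes and the scaling of a ball are used.

Condition (10) can also be written as a single integral that covers all dimensions.

**Corollary 3.** *Let $d\ge1$. Under Assumption 3, condition (1) holds for $d^{\boldsymbol\lambda}_{\rm MInv}$ and the model (9) if and only if*

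$$\int_0^\infty g(u)f'(u)\,\frac{u^{\frac{d-1}2}}{\sqrt{u+1}}\,\mathrm du<\infty. \tag{12}$$

*In particular, (1) holds whenever $f'$ is bounded. The choice $f(t)=t$ gives $\mathbb E[\boldsymbol X]=\boldsymbol\theta$, which is [4, Corollary 3].*

*Proof.* For $d=1$, the equivalence is Theorem 1. For $d\ge2$, the substitution $(t,s)=(u(1-v),uv)$ has Jacobian $u$ and turns the integral in (10) into

$$\int_0^\infty\bar g(u)\,u^{\frac{d-1}2}\int_0^1\frac{(1-v)^{\frac{d-3}2}}{\sqrt{uv+1}}\,\mathrm dv\,\mathrm du .$$

We have $v(u+1)\le uv+1\le u+1$, and $v^{-1/2}(1-v)^{(d-3)/2}$ is integrable on $(0,1)$. Hence the inner integral lies between two positive constant multiples of $1/\sqrt{u+1}$, so (10) and (12) are equivalent. If $f'$ is bounded, then (12) follows from Assumption 3 and $u^{(d-1)/2}/\sqrt{u+1}\le u^{(d-2)/2}$. $\square$

## V. Conclusion

We reproved the necessary and sufficient conditions of [4] for an unbiased estimating equation under the inverse divergence. In the signed square root coordinate, each component of the bias is the integral of an odd function, and the conditions on $f$ say precisely that this function is integrable. The same coordinate shows that the GIGT mixture is an IGT distribution at each parameter value, so it needs no separate theory. The conditions for the IGT and MIGT distributions are both expressed by the single integral (12).
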